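\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\title{Optimal coarse grid spaces for spectral preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral preconditioners are usually designed on the premise that the best coarse grid space is spanned by eigenvectors. For every symmetric positive definite matrix of order $n$, we determine the spaces of dimension at most $r$ that minimize the error of deflated CG after $m$ steps, in exact arithmetic and for the worst right-hand side. The optimum is characterized by equioscillation and is attained by explicit combinations of eigenvectors. If the eigenvalues are distinct and $1\le m<n-r$, no invariant subspace is optimal. We also find the exact worst-case price of using eigenvectors. To match $m$ optimal steps they may need $D_r(m)$ steps, and never more, where $D_r(m)$ is an explicit integer of order $rm\log(m+1)$. For the model spectrum $(j/n)^{2/d}$ with $d\ge2$ and a small tolerance $\epsilon$, an optimal space does the work of about $r\log(1/\epsilon)$ eigenvectors, as long as this number is a small fraction of $n$. Oblique projections can do better still. However, if their norm is at most $1/u$ and one residual polynomial must tolerate all perturbations of relative size $u$, they save at most a factor $O(\log^2(1/u))$ in dimension.
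\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}
Let the linear system
$$Ax=b$$
have a symmetric positive definite (SPD) matrix $A\in\mathbb{R}^{n\times n}$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. A matrix $Z$ of full column rank defines the projection matrix $E=Z^TAZ$ and the deflation, coarse grid correction and adapted deflation preconditioners \cite{Tang},
$$P_D=I-AZE^{-1}Z^T,\qquad P_C=I+ZE^{-1}Z^T,\qquad P_A=P_D+ZE^{-1}Z^T.$$
They depend only on the range of $Z$, which is the coarse grid space and is also denoted by $Z$. We fix a bound $r$ on its dimension, $1\le r<n$. The space $V=\mathrm{span}\{v_1,\dots,v_r\}$ is called the exact coarse grid space. An SPD first-level preconditioner $M$ can be included by passing to $M^{-1/2}AM^{-1/2}$.

Zhao \cite{Zhao} takes $V$ as the ideal choice and bounds the spectra of the three preconditioned matrices through the angle between $Z$ and $V$. Related perturbation results are given in \cite{GiraudGratton,KahlRittich}. The choice is supported by multigrid theory, where eigenvectors minimize the energy norm of a two-grid cycle \cite{FVZ,XuZikatanov}; see \cite{Krzysik} for unsymmetric problems. On the other hand, Ciaramella and Vanzan \cite{CiaramellaVanzan} showed that perturbing the eigenvectors can lower the spectral radius of a stationary two-level iteration. These works measure a norm, a spectral radius or the position of eigenvalues. A preconditioner, however, is meant to reduce the number of Krylov steps. To our knowledge the coarse grid space that does this best has not been determined.

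Let $\mathcal P_m$ be the set of polynomials of degree at most $m$ with $p(0)=1$. For a finite set $\Sigma\subset(0,\infty)$ put
$$\mathcal E_m(\Sigma)=\min_{p\in\mathcal P_m}\max_{\mu\in\Sigma}|p(\mu)|.$$
Deflated CG applies $m$ steps of CG to $P_DA\hat x=P_Db$, starting from zero, and returns $x_m=ZE^{-1}Z^Tb+P_D^T\hat x_m$. The matrix $B=P_DA$ is symmetric positive semidefinite with kernel $Z$, and
$$\|x-x_m\|_A=\min_{p\in\mathcal P_m}\|p(B)B^{1/2}x\|_2,\qquad \|B^{1/2}x\|_2=\min_{z\in Z}\|x-z\|_A.$$
By a theorem of Greenbaum \cite{Greenbaum}, the minimax bound for CG is attained at each step by some right-hand side. Hence
\begin{equation}\label{eq:rho}
\rho_m(Z):=\max_{b\ne0}\frac{\|x-x_m\|_A}{\|x\|_A}=\mathcal E_m(\Sigma(Z)),
\end{equation}
where $\Sigma(Z)$ is the set of nonzero eigenvalues of $P_DA$. Our problem is to find
$$\rho_m^*=\inf_{\dim Z\le r}\rho_m(Z),\qquad m\ge1,$$
and the spaces that attain it.

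The answer has a simple description. The roots of a residual polynomial of degree $m$ cut the positive axis into $m+1$ gaps. Deflating eigenvectors allows the polynomial to ignore $r$ eigenvalues in total. An optimal space allows it to ignore $r$ eigenvalues \emph{in every gap}, and no space does better. This leads to the following results.
\begin{itemize}
\item The optimum is given by an equioscillation theorem and can be found by a finite exchange procedure. For distinct eigenvalues and $m<n-r$, it is never attained by an invariant subspace.
\item The space $V$ matches $m$ optimal steps within $D_r(m)$ steps, where
$$m(1+rH_m)\le D_r(m)\le(r+1)mH_m,\qquad H_m=\sum_{i=1}^m\frac1i.$$
The integer $D_r(m)$ is best possible for all $r$ and $m$. Thus the loss factor is unbounded even for $r=1$.
\item One explicit space, independent of $m$, matches $m$ optimal steps within $2mH_m$ steps, whatever the value of $r$.
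\end{itemize}

Two ingredients are classical. The way we combine eigenvectors is the solution of the inverse eigenvalue problem for a compression \cite{FanPall,Golub}. Its unsymmetric form is pole placement, which was used for preconditioning in \cite{CalvettiReichel,Kharchenko}. Our equioscillation argument follows the pattern of de la Vall\'ee Poussin and Remez, although the present problem is not convex.

All results concern exact arithmetic. We count Krylov steps for a given number of stored vectors and do not count the setup, which uses more eigenpairs than $V$ does.

Section 2 constructs coarse grid spaces with a prescribed spectrum. Section 3 finds the optimal ones, and Section 4 compares them with $V$. Section 5 treats oblique projections, for which $A$ may be unsymmetric. Section 6 works out model problems.

\section{Coarse grid subspace spanned by combinations of eigenvectors}
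Eigenvalues of $A$ are always counted with multiplicity. We first recall a standard form of interlacing, which limits what a coarse grid space can do.

\begin{lemma}\label{le:window}
Let $B$ be symmetric and $\mathrm{rank}(B-A)\le r$. A closed interval that contains $r+1$ eigenvalues of $A$ contains an eigenvalue of $B$.
\end{lemma}
\begin{proof}
Let the interval be $[c-h,c+h]$. The span of the $r+1$ eigenvectors contains a unit vector $y$ with $(B-A)y=0$. Then $\|(B-cI)y\|_2=\|(A-cI)y\|_2\le h$.
\end{proof}

The next lemma shows that one vector can replace $k+1$ eigenvalues by $k$ prescribed ones. We allow complex data for use in Section 5.

\begin{lemma}\label{le:one}
Let $\Lambda=\mathrm{diag}(\nu_0,\dots,\nu_k)$ have distinct nonzero entries, and let $g$ be a monic polynomial of degree $k\ge0$. Suppose that $z$ and $w$ satisfy
\begin{equation}\label{eq:weights}
\nu_i\bar w_iz_i=c_i:=\frac{g(\nu_i)}{\prod_{l\ne i}(\nu_i-\nu_l)},\qquad i=0,\dots,k.
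\end{equation}
Then $w^*\Lambda z=1$, and the projection $P=I-\Lambda zw^*$ satisfies
$$\det(\lambda I-P\Lambda)=\lambda g(\lambda),\qquad g(P\Lambda)P=0.$$
\end{lemma}
\begin{proof}
Put $\omega(\lambda)=\prod_i(\lambda-\nu_i)$. Lagrange interpolation gives $g/\omega=\sum_ic_i/(\lambda-\nu_i)$. Since $g$ is monic, $w^*\Lambda z=\sum_ic_i=1$. Therefore
$$\det(\lambda I-P\Lambda)=\omega(\lambda)\Big(1+\sum_i\frac{c_i\nu_i}{\lambda-\nu_i}\Big)=\lambda\,\omega(\lambda)\sum_i\frac{c_i}{\lambda-\nu_i}=\lambda g(\lambda).$$
The matrix $P\Lambda$ maps the whole space into the range of $P$, which has dimension $k$. Its restriction to that range thus has characteristic polynomial $g$. The Cayley--Hamilton theorem gives $g(P\Lambda)P=0$.
\end{proof}

\begin{theorem}\label{th:construct}
Let $\Theta\subset(0,\infty)$ be finite. Mark some eigenvalues of $A$ outside $\Theta$, at most $r$ in each component of $(0,\infty)\setminus\Theta$. Then the span of the marked eigenvectors contains a space $Z$ of dimension at most $r$ such that every point of $\Sigma(Z)$ belongs to $\Theta$ or is an unmarked eigenvalue.
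\end{theorem}
\begin{proof}
For $l=1,\dots,r$, let group $l$ consist of the $l$th marked eigenvalue of every component that has one. Consider a nonempty group $\nu_0<\dots<\nu_k$, with eigenvectors $v_{j_0},\dots,v_{j_k}$. Choose one point of $\Theta$ between each two consecutive members, and let $g$ be the monic polynomial with these $k$ roots. The numerator and the denominator in (\ref{eq:weights}) both have the sign $(-1)^{k-i}$. Hence $c_i>0$, and we can take
\begin{equation}\label{eq:vector}
z=\sum_{i=0}^k\sqrt{c_i/\nu_i}\;v_{j_i}
\end{equation}
as a column of $Z$. Different groups use disjoint sets of eigenvectors. Thus $E=I$, and $P_DA$ is block diagonal in the eigenbasis. By Lemma \ref{le:one} with $w=z$, the nonzero eigenvalues of the block of a group lie in $\Theta$. On the unmarked eigenvectors $P_DA$ equals $A$.
\end{proof}

Theorem \ref{th:construct} shows that each vector (\ref{eq:vector}) can take care of one eigenvalue in every component. It moves these eigenvalues to $\Theta$, where we will place the roots of the residual polynomial.

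\section{The optimal coarse grid subspace}
Let $\mathcal R_m$ consist of the polynomials
$$p(\lambda)=\prod_{i=1}^m(1-\lambda/t_i),\qquad0<t_1<\dots<t_m.$$
The \emph{gaps} of $p$ are $G_i=(t_i,t_{i+1})$ for $i=0,\dots,m$, where $t_0=0$ and $t_{m+1}=\infty$. On $G_i$ the sign of $p$ is $(-1)^i$ and $\log|p|$ is concave. Hence the part of a gap where $|p|\ge h$, or where $|p|>h$, is an interval. Define
$$M_i(p)=\mbox{the $(r+1)$st largest of the numbers $|p(\lambda_j)|$ with $\lambda_j\in G_i$},$$
and put $M_i(p)=0$ if $G_i$ contains at most $r$ eigenvalues.

\begin{lemma}\label{le:alternate}
Let $0<\mu_0<\dots<\mu_m$, and let $p\in\mathcal P_m$ satisfy $(-1)^ip(\mu_i)\ge h>0$ for all $i$. If $q\in\mathcal P_m$ and $|q(\mu_i)|\le h$ for all $i$, then $q=p$. In particular $\mathcal E_m(\{\mu_0,\dots,\mu_m\})\ge h$.
\end{lemma}
\begin{proof}
The polynomial $f=(p-q)/\lambda$ has degree less than $m$, so its divided difference $\sum_if(\mu_i)/\prod_{l\ne i}(\mu_i-\mu_l)$ is zero. Since $(-1)^if(\mu_i)\ge0$, no two terms have opposite signs. Thus all terms vanish, and $f=0$.
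\end{proof}

\begin{theorem}\label{th:optimal}
Let $A$ be SPD and $m\ge1$. Every $p\in\mathcal R_m$ satisfies
\begin{equation}\label{eq:sandwich}
\min_iM_i(p)\le\rho_m^*\le\max_iM_i(p),
\end{equation}
and there is a polynomial $p_*\in\mathcal R_m$ with
\begin{equation}\label{eq:equi}
M_0(p_*)=M_1(p_*)=\dots=M_m(p_*)=\rho_m^*.
\end{equation}
An optimal space is obtained from Theorem \ref{th:construct} by taking the roots of $p_*$ as $\Theta$ and marking the eigenvalues where $|p_*|>\rho_m^*$. If $\rho_m^*>0$, then $p_*$ is unique, and a space $Z$ of dimension at most $r$ is optimal if and only if $|p_*|\le\rho_m^*$ on $\Sigma(Z)$.
\end{theorem}
\begin{proof}
Let $p\in\mathcal R_m$ and mark the eigenvalues where $|p|>\max_iM_i(p)$. Each gap has at most $r$ of them. Theorem \ref{th:construct} gives a space $Z$ with $|p|\le\max_iM_i(p)$ on $\Sigma(Z)$. This proves the upper bound in (\ref{eq:sandwich}).

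For the lower bound we may assume $h=\min_iM_i(p)>0$. The part of $G_i$ where $|p|\ge h$ is an interval with at least $r+1$ eigenvalues. For any $Z$ of dimension at most $r$, Lemma \ref{le:window} gives a point $\mu_i\in\Sigma(Z)$ in this interval. Lemma \ref{le:alternate} then gives $\rho_m(Z)\ge h$.

To find $p_*$, call $(J_0,\dots,J_m)$ a \emph{reference} if each $J_i$ is a set of $r+1$ indices and $\lambda_j<\lambda_{j'}$ whenever $j\in J_i$ and $j'\in J_{i+1}$.

Suppose first that there is no reference. Starting from $t_0=0$, let $t_{i+1}$ be the $(r+1)$st eigenvalue strictly above $t_i$, as long as there is one. This produces at most $m$ points, since $m+1$ points would give a reference. Add points above $\lambda_n$ until there are $m$. The polynomial with these roots has at most $r$ eigenvalues in each gap. Hence all $M_i$ vanish, and (\ref{eq:equi}) follows from (\ref{eq:sandwich}).

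Now take a reference and consider the linear program
\begin{equation}\label{eq:lp}
\max\{h:\ p\in\mathcal P_m,\ (-1)^ip(\lambda_j)\ge h\mbox{ for }j\in J_i,\ i=0,\dots,m\}.
\end{equation}
Placing one root between each two consecutive groups shows that some $h>0$ is feasible. Conversely, a feasible pair with $h>0$ has $p\in\mathcal R_m$, and the eigenvalues indexed by $J_i$ lie in $G_i$. Thus $h\le\min_iM_i(p)\le\rho_m^*$. The program is bounded and has a solution $(p,h)$.

Suppose that $M_k(p)>h$ for some $k$. Replace $J_k$ by the indices of the $r+1$ eigenvalues in $G_k$ where $|p|$ is largest. This gives another reference. Put
$$s=\frac{p}{\lambda-t_1},\qquad s=\frac{p}{(\lambda-t_k)(\lambda-t_{k+1})},\qquad s=\frac{p}{t_m-\lambda}$$
in the cases $k=0$, $0<k<m$ and $k=m$ respectively. The polynomial $s$ has degree less than $m$ and has the sign of $p$ on every gap other than $G_k$. For small $\eta>0$, the polynomial $p+\eta\lambda s\in\mathcal P_m$ therefore satisfies all constraints of the new reference strictly at the level $h$. So the value of (\ref{eq:lp}) increases. There are finitely many references, and the exchanges must stop with $M_i(p)=h$ for all $i$. By (\ref{eq:sandwich}) we have $h=\rho_m^*$. This proves (\ref{eq:equi}), and the first paragraph gives the optimal space.

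Finally, let $\rho_m^*>0$ and let $Z$ be optimal. Choose $q\in\mathcal P_m$ with $|q|\le\rho_m^*$ on $\Sigma(Z)$. The second paragraph and Lemma \ref{le:alternate} show that any $p_*$ satisfying (\ref{eq:equi}) equals $q$. This gives uniqueness and the necessity of the last condition. Its sufficiency follows from (\ref{eq:rho}).
\end{proof}

Theorem \ref{th:optimal} replaces a search over subspaces by finitely many linear programs, and (\ref{eq:sandwich}) encloses the optimum at every stage. For $m=1$ it says that the smallest effective condition number is $\max\{1,\lambda_{n-r}/\lambda_{r+1}\}$, whereas $V$ gives $\lambda_n/\lambda_{r+1}$. This special case can also be read off from \cite{FanPall}.

\begin{corollary}\label{co:never}
If the eigenvalues of $A$ are distinct and $1\le m<n-r$, then $\rho_m(Z)>\rho_m^*$ for every invariant subspace $Z$ of dimension at most $r$.
\end{corollary}
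\begin{proof}
The set $\Sigma(Z)$ is the spectrum of $A$ with at most $r$ points removed. It has more than $m$ points, so $\rho_m(Z)>0$. If $Z$ were optimal, then $|p_*|>\rho_m^*$ would hold at no more than $r$ eigenvalues. But $|p_*|$ is strictly monotone on $G_0$ and on $G_m$. By (\ref{eq:equi}), each of these two gaps contains $r$ such eigenvalues.
\end{proof}

\begin{corollary}\label{co:others}
Let $P$ be SPD with $\mathrm{rank}(P-I)\le r$, or let $P=P_A$ with $\dim Z\le r$. Then the spectrum $\Sigma$ of $PA$ satisfies $\mathcal E_m(\Sigma)\ge\rho_m^*$.
\end{corollary}
\begin{proof}
In the first case, Lemma \ref{le:window} applies to $A^{1/2}PA^{1/2}$, and the proof of the lower bound in (\ref{eq:sandwich}) carries over with $p=p_*$. In the second case $\Sigma$ contains $\Sigma(Z)$ by \cite[Theorem 3.3]{Tang}.
\end{proof}

Corollary \ref{co:others} covers $P_C$, also when $E^{-1}$ is replaced by an arbitrary SPD matrix. No such choice gives CG a smaller worst-case error than optimal deflation.

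\section{Comparison with the exact coarse grid subspace}
We now determine how much can be lost by using $V$. Define
\begin{equation}\label{eq:D}
D_r(1)=r+1,\qquad D_r(i+1)=D_r(i)+r+\lceil D_r(i)/i\rceil.
\end{equation}
For $r=1$ the values are $2,5,9,13,18,23,\dots$. By (\ref{eq:D}), the increment from $D_r(i)/i$ to $D_r(i+1)/(i+1)$ lies between $r/(i+1)$ and $(r+1)/(i+1)$. Hence $D_r(i)/i$ is increasing and
\begin{equation}\label{eq:Dbounds}
m(1+rH_m)\le D_r(m)\le(r+1)mH_m.
\end{equation}

\begin{lemma}\label{le:repair}
Let $p\in\mathcal R_m$, $0\le\epsilon<1$, and let $\Sigma\subset(0,\infty)$ be finite. Suppose that $\mathcal O=\{\nu\in\Sigma:|p(\nu)|>\epsilon\}$ has no point in $G_0$ and at most $r$ points in each other gap. Then $\mathcal E_{D_r(m)}(\Sigma)\le\epsilon$.
\end{lemma}
\begin{proof}
Put $k_1=1$ and $k_{i+1}=\lceil D_r(i)/i\rceil$. This sequence is nondecreasing, and $\sum_{l\le i}(k_l+r)=D_r(i)$. Thus
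$$q(\lambda)=\prod_{i=1}^m(1-\lambda/t_i)^{k_i}\prod_{\nu\in\mathcal O}(1-\lambda/\nu)$$
belongs to $\mathcal P_{D_r(m)}$. It vanishes on $\mathcal O$ and at the roots of $p$.

Let $\lambda$ be any other point of $\Sigma$, and put $x_i=\ln|1-\lambda/t_i|$. Then $\sum_ix_i\le\ln\epsilon<0$. If $s$ is the number of roots $t_i\le\lambda/2$, then $x_1\ge\dots\ge x_s\ge0$ and $x_i<0$ for $i>s$. In particular $s<m$. A point $\nu\in G_i$ with $i\ge1$ exceeds $t_i$, so $\ln|1-\lambda/\nu|\le\max\{x_i,0\}$. It follows that
$$\ln|q(\lambda)|\le\sum_{i\le s}(k_i+r)x_i+\sum_{i>s}k_ix_i.$$
The two sequences in the first sum are oppositely ordered. If $s\ge1$, Chebyshev's sum inequality bounds this sum by
$$\frac{D_r(s)}s\sum_{i\le s}x_i\le k_{s+1}\sum_{i\le s}x_i.$$
The second sum is at most $k_{s+1}\sum_{i>s}x_i$. Hence $\ln|q(\lambda)|\le k_{s+1}\ln\epsilon\le\ln\epsilon$.
\end{proof}

\begin{theorem}\label{th:price}
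For every SPD matrix and every $m\ge1$,
$$\rho_{D_r(m)}(V)\le\rho_m^*.$$
Conversely, for all $r,m\ge1$ and $0<\epsilon<1$ there is an SPD matrix such that $\rho_m^*\le\epsilon$, while $\rho_{D_r(m)-1}(Z)>\epsilon$ for every invariant subspace $Z$ of dimension at most $r$.
\end{theorem}
\begin{proof}
Each gap of $p_*$ contains at most $r$ eigenvalues where $|p_*|>\rho_m^*$. Since $p_*$ decreases on $G_0$, those in $G_0$ are the smallest eigenvalues, and they do not belong to $\Sigma(V)$. Also $\rho_m^*<1$. Lemma \ref{le:repair} gives the first statement.

For the converse write $D=D_r(m)$ and $K=D+r+1$. Let $T$ be large in terms of $r$, $m$ and $\epsilon$, and put
$$a_1=0,\qquad a_{i+1}=D(a_i+r)+1,\qquad t_i=T^{a_i},\qquad w_i=\epsilon\,2^{-m}t_i^{-(i-1)}.$$
Let $A$ be diagonal with the following simple eigenvalues:
\begin{itemize}
\item the isolated points $T^{-r},\dots,T^{-1}$, and $t_iT,\dots,t_iT^r$ for $i=1,\dots,m$;
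\item the clusters $\{t_i(1+lw_i/K):l=1,\dots,K\}$ for $i=1,\dots,m$.
\end{itemize}
Let $p\in\mathcal R_m$ have the roots $t_i$. On cluster $i$ we have $|p|\le(2t_i)^{i-1}w_i\le\epsilon$. Each gap contains $r$ isolated points. Thus $\rho_m^*\le\epsilon$ by (\ref{eq:sandwich}).

Now delete at most $r$ eigenvalues, and let $q\in\mathcal P_D$ satisfy $|q|\le\epsilon$ on the remaining ones. We show that $q$ has at least $D$ roots. Call the points $t_i$ and the remaining isolated points \emph{sites}. Consecutive sites have ratio at least $T$. Fix $\Gamma\ge4$ with $(1-2/\Gamma)^D>\epsilon$, and assume $T\ge2\Gamma$. For a site $s$, let $N(s)$ be the number of roots $\xi$ of $q$ with $|\xi|\le\Gamma s$.

The interval $[s,2s]$ contains a remaining eigenvalue. At any such eigenvalue $\lambda$, the roots with $|\xi|>\Gamma s$ together contribute a factor greater than $\epsilon$ to $|q(\lambda)|$. Hence
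\begin{equation}\label{eq:near}
\prod_{|\xi|\le\Gamma s}|1-\lambda/\xi|<1.
\end{equation}
This gives $N\ge1$ at the first site. If $s'$ is the site before $s$, each root counted by $N(s')$ contributes at least $s/(2\Gamma s')\ge1$ to (\ref{eq:near}). Therefore
\begin{equation}\label{eq:one}
N(s)\ge N(s')+1.
\end{equation}

More roots are needed at a site $s=t_{i+1}$ with $i\ge1$. Its cluster retains at least $D+1$ points. We can thus choose $\lambda$ among them at distance at least $sw_{i+1}/(2K)$ from every root. With $k=N(s)-N(s')$, inequality (\ref{eq:near}) gives
$$\Big(\frac{s}{2\Gamma s'}\Big)^{N(s')}\Big(\frac{w_{i+1}}{2K\Gamma}\Big)^k<1.$$
Since $s'\le T^{a_i+r}$ and $N(s')\le D$, the left side is at least
$$c\,T^{(N(s')-ki)a_{i+1}-D(a_i+r)},$$
where $c>0$ depends only on $r$, $m$ and $\epsilon$. If $ki<N(s')$, the exponent is at least one, which is impossible for $T>1/c$. Hence
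\begin{equation}\label{eq:many}
N(t_{i+1})\ge N(s')+\lceil N(s')/i\rceil.
\end{equation}

Let $N_i$ be the value of $N$ at the last site below $t_{i+1}$, where $t_{m+1}=\infty$. Let $f_i\le r$ be the number of deleted isolated points below $t_{i+1}$. By (\ref{eq:one}) and (\ref{eq:many}),
$$N_1\ge2r+1-f_1,\qquad N_{i+1}\ge N_i+\lceil N_i/i\rceil+r-(f_{i+1}-f_i).$$
Induction with (\ref{eq:D}) gives $N_i\ge D_r(i)+r-f_i\ge D_r(i)$. Thus $N_m\ge D$.
\end{proof}

Theorem \ref{th:price} shows that the worst-case loss is larger than the factor $r+1$ which a count of eigenvalues would suggest. The extra roots make the polynomial large on the higher clusters, and repairing this costs the harmonic factor in (\ref{eq:Dbounds}). The extremal matrices are extremely ill conditioned. Ordinary spectra are considered in Section 6.

The optimal space depends on $m$. The next theorem gives one space for all tolerances.

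\begin{theorem}\label{th:universal}
For every SPD matrix there is a space $Z_\circ$ of dimension at most $r$ with
$$\Sigma(Z_\circ)\subset\{\lambda_{r+1},\lambda_{2(r+1)},\lambda_{3(r+1)},\dots\}.$$
With this space deflated CG terminates within $\lfloor n/(r+1)\rfloor$ steps, and
$$\rho_{D_1(m)}(Z_\circ)\le\rho_m^*\qquad\mbox{for all }m\ge1.$$
\end{theorem}
\begin{proof}
Apply Theorem \ref{th:construct} with the displayed set as $\Theta$, marking all eigenvalues outside it. The set has at most $\lfloor n/(r+1)\rfloor$ points, which gives the termination.

Within one gap of $p_*$, the eigenvalues where $|p_*|>\rho_m^*$ have consecutive indices, and there are at most $r$ of them. At most one of these indices is divisible by $r+1$, and none is in the case of $G_0$. Hence Lemma \ref{le:repair} applies to $\Sigma(Z_\circ)$ with $1$ in place of $r$.
\end{proof}

Theorem \ref{th:universal} shows that $r$ vectors can thin the spectrum by the factor $r+1$. The termination bound is essentially that of block CG with $r+1$ right-hand sides \cite{OLeary}, although each step multiplies $A$ by only one vector. The loss against the optimum is at most $2H_m$, independently of $r$.

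\section{Oblique projections}
For unsymmetric systems one uses two spaces $Z,W\subset\mathbb C^n$ of equal dimension at most $r$, with $E=W^*AZ$ invertible, and the projection $P=I-AZE^{-1}W^*$. GMRES is applied to $PA\hat x=Pb$. The corrected iterate $\hat x_m+ZE^{-1}W^*(b-A\hat x_m)$ has a residual of the form $p(PA)Pb$. In this section polynomials may have complex coefficients. The worst-case and the ideal \cite{GreenbaumTrefethen} residuals are
$$\gamma_m(Z,W)=\max_{\|b\|_2=1}\min_{p\in\mathcal P_m}\|p(PA)Pb\|_2,\qquad\hat\gamma_m(Z,W)=\min_{p\in\mathcal P_m}\|p(PA)P\|_2.$$
Clearly $\gamma_m\le\hat\gamma_m$. Let $\gamma_m^*$ and $\hat\gamma_m^*$ be their infima over all pairs. We write $\sigma_j$ for the $j$th largest singular value.

\begin{theorem}\label{th:oblique}
Let $A=X\Lambda X^{-1}$ be nonsingular, with $\Lambda$ diagonal and no eigenvalue of multiplicity greater than $r$. Let $K=(m+1)r<n$ and
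$$\tau_m=\min_{p\in\mathcal P_m}\sigma_{K+1}(p(\Lambda)).$$
If $X$ is unitary, then $\hat\gamma_m^*=\tau_m$ and $\tau_m/\sqrt n\le\gamma_m^*\le\tau_m$. For general $X$ these relations hold up to the factor $\|X\|_2\|X^{-1}\|_2$ in each direction.
\end{theorem}
\begin{proof}
The substitution $(A,Z,W)\mapsto(\Lambda,X^{-1}Z,X^*W)$ transforms $p(PA)P$ by similarity. It therefore suffices to treat $A=\Lambda$.

Let $p\in\mathcal P_m$ have degree exactly $m$. List the $K$ eigenvalues where $|p|$ is largest, with equal ones adjacent, and deal them cyclically into $r$ groups. Each group has $m+1$ distinct members. Apply Lemma \ref{le:one} to each group, taking for $g$ the monic multiple of $p$. For the resulting pair, $p(PA)P$ vanishes on the $K$ selected eigenvectors and equals $p(A)$ on the others. Its norm is $\sigma_{K+1}(p(A))$. Such polynomials are dense in $\mathcal P_m$, so $\hat\gamma_m^*\le\tau_m$.

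For an arbitrary pair and any $p\in\mathcal P_m$, the range of $p(PA)P-p(A)$ lies in $\mathcal U=AZ+\dots+A^{m+1}Z$. Since $\dim\mathcal U\le K$, the Eckart--Young theorem gives $\hat\gamma_m\ge\tau_m$.

To bound $\gamma_m$, assume $\tau_m>0$ and take an extreme point $y$ of $\{y\perp\mathcal U:\|y\|_\infty\le1\}$. At most $K$ of its entries have modulus less than one, since otherwise a nonzero vector of $\mathcal U^\perp$ would be supported on them. Thus $\|p(A)^*y\|_2\ge\tau_m$ for all $p\in\mathcal P_m$. Let $f$ be the shortest vector of the affine set $\{p(A)^*y:p\in\mathcal P_m\}$, and put $b=f/\|f\|_2$. For every $p\in\mathcal P_m$,
$$y^*p(PA)Pb=y^*p(A)b=\|f\|_2\ge\tau_m.$$
Since $\|y\|_2\le\sqrt n$, we obtain $\gamma_m\ge\tau_m/\sqrt n$.
\end{proof}

Theorem \ref{th:oblique} shows that an oblique projection may use its $(m+1)r$ exceptions anywhere, even in a single gap. For SPD matrices most of this extra freedom disappears if convergence has to survive perturbations. We express this by requiring one polynomial to work for all nearby matrices, as in pseudospectral bounds for GMRES \cite{TrefethenEmbree}.

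\begin{theorem}\label{th:stable}
Let $A$ be SPD with $\lambda_n\le1$, and let $0<u\le1/2$ and $0<\epsilon<1$. Let $P$ be an oblique projection as above with $\|P\|_2\le1/u$. Let $Q$ be an orthonormal basis of its range, and let $B=Q^*PAQ$. Suppose that some $p\in\mathcal P_m$ satisfies
$$\|p(B+\Delta)\|_2\le\epsilon\qquad\mbox{for all complex $\Delta$ with }\|\Delta\|_2\le u.$$
Then there is a real space $Z'$ of dimension at most $Cr\ln^2(1/u)$ with $\rho_m(Z')\le\epsilon$, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Replace each root of $p$ by its modulus to obtain $\tilde p\in\mathcal P_m$. Then $|\tilde p(|\zeta|)|\le|p(\zeta)|$ for all $\zeta\in\mathbb C$. Let $\Theta$ be the set of roots of $\tilde p$, and mark the eigenvalues of $A$ where $|\tilde p|>\epsilon$. By Theorem \ref{th:construct}, it suffices to show that each component of $(0,\infty)\setminus\Theta$ has $O(r\ln^2(1/u))$ marked eigenvalues.

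Let $[\alpha,\beta]\subset(0,1]$ be the convex hull of those in one component. Concavity of $\log|\tilde p|$ gives $|p(\zeta)|>\epsilon$ for $\alpha\le|\zeta|\le\beta$. Such a point $\zeta$ is not an eigenvalue of any $B+\Delta$, so $\sigma_{\min}(\zeta I-B)>u$. Consequently
$$\|(\zeta I-B)^{-1}\|_2\le2/u\qquad\mbox{on }\Omega=\{\alpha-u/2\le|\zeta|\le\beta+u/2\}.$$

We count eigenvalues by the standard device of a perturbation determinant. The matrix $\hat A=Q^*AQ$ is Hermitian, and $B-\hat A$ has rank at most $r$ and norm at most $2/u$. The function
$$f(\zeta)=\frac{\det(\zeta I-\hat A)}{\det(\zeta I-B)}=\det\big(I+(B-\hat A)(\zeta I-B)^{-1}\big)$$
is analytic on $\Omega$ and satisfies $|f|\le(1+4/u^2)^r$ there. Exchanging the roles of $\hat A$ and $B$ gives $1/|f(\zeta)|\le(1+2/(u|\mathrm{Im}\,\zeta|))^r$.

For $x\in[\alpha,\beta]$ put $R=u/2+\min\{x-\alpha,\beta-x\}$ and $\zeta_0=x+\mathrm iR/8$. The disc of radius $R/2$ about $\zeta_0$ lies in $\Omega$. The concentric disc of radius $R/4$ contains $[x-R/8,x+R/8]$. By Jensen's formula, this interval contains at most
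$$r\log_2\big((1+4/u^2)(1+32/u^2)\big)=O(r\ln(1/u))$$
eigenvalues of $\hat A$. A step of length $R/8$ towards the midpoint multiplies $R$ by $9/8$, until the midpoint is passed. Hence $O(\ln(1/u))$ such intervals cover $[\alpha,\beta]$. By Cauchy interlacing, $A$ has at most $r$ more eigenvalues in $[\alpha,\beta]$ than $\hat A$ has.
\end{proof}

Theorem \ref{th:stable} shows that, up to a logarithmic factor squared in the dimension, the spaces of Section 3 remain optimal among oblique projections that are stable in this sense.

\section{Model problems}
\subsection{Eigenvalues following Weyl's law}
The sequence $(j/n)^{2/d}$ models the scaled spectrum of a second order elliptic problem in $d$ dimensions. We first show that for such spectra the gain needs only the lower eigenpairs and survives a small perturbation of the coarse grid space. We use Markov's inequality, $\max_{[a,b]}|p'|\le2m^2(b-a)^{-1}\max_{[a,b]}|p|$ for $\deg p\le m$ \cite[Section 5.1]{BorweinErdelyi}.

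\begin{theorem}\label{th:robust}
Let $d\ge2$ and $(j/n)^{2/d}\le\lambda_j\le1$ for all $j$. Let $k\ge1$ be an integer with $k(r+1)\le n$, and put
$$m=k\Big\lceil e\Big(\frac n{k(r+1)}\Big)^{1/d}\Big\rceil.$$
There is a space $Z$ of dimension at most $r$, built from the first $k(r+1)$ eigenpairs, with the following property. If $\tilde Z$ has the same dimension and its largest principal angle with $Z$ is $\theta$, then
$$\rho_m(\tilde Z)\le e^{-k}+4m^2n^{1/d}\sin\theta.$$
\end{theorem}
\begin{proof}
Put $a=(k(r+1)/n)^{2/d}$, $N=\lceil e/\sqrt a\rceil$ and $\mu_j=\lambda_{j(r+1)}$. Since $d\ge2$, we have $\mu_j\ge aj/k$ for $j\le k$. Apply Theorem \ref{th:construct} with $\Theta=\{\mu_1,\dots,\mu_k\}$, marking the eigenvalues below $\mu_k$ that are not in $\Theta$. Then $\Sigma(Z)\subset\Theta\cup[a,1]$.

Following the usual treatment of outlying eigenvalues \cite{AxelssonLindskog}, we put a root at each $\mu_j$ and damp its growth. We use the Fej\'er polynomial
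$$F(\lambda)=\prod_{l=1}^{N-1}\Big(1-\frac\lambda{\sin^2(l\pi/N)}\Big),\qquad F(\sin^2\varphi)=\frac{\sin^2N\varphi}{N^2\sin^2\varphi},$$
and set $p=F^k\prod_{j\le k}(1-\lambda/\mu_j)\in\mathcal P_m$. Write $x=\lambda/a$. The product over $j$ is bounded in modulus by $\prod_{j\le k}\max\{1,xk/j\}$. This is at most $e^{xk}$ for $x\le1$ and at most $(ex)^k$ for $x\ge1$.

On $(0,1]$ we have $0\le F\le1/(N^2\lambda)\le1/(e^2x)$. Hence $|p|\le e^{-k}$ on $[a,1]$, and so on $\Sigma(Z)$. Moreover $F\le e^{-x}$ on $[0,a]$. For $\lambda\ge4/N^2$ this holds because $F\le1/4$. For $\lambda\le4/N^2$ all factors of $F$ are nonnegative, and it follows from
$$\sum_{l=1}^{N-1}\sin^{-2}(l\pi/N)=(N^2-1)/3\ge1/a.$$
Thus $|p|\le1$ and $|p'|\le2m^2$ on $[0,1]$.

Let $\Pi$ be the orthogonal projector onto $Z$. As $\mu$ runs through the nonzero eigenvalues of $P_DA$, the numbers $\mu^{-1/2}\ge1$ are the nonzero singular values of $(I-\Pi)A^{-1/2}$ \cite[Corollary 3.3]{KahlRittich}. Passing to $\tilde Z$ changes them by at most $\lambda_1^{-1/2}\sin\theta\le n^{1/d}\sin\theta$. Each $\mu$ therefore moves by at most $2n^{1/d}\sin\theta$ within $(0,1]$, and the result follows.
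\end{proof}

We now compare the three kinds of deflation. Let $m_V$, $m_*$ and $m_{ob}$ be the least $m$ for which, respectively, $\rho_m(V)\le\epsilon$, $\rho_m^*\le\epsilon$, and $\gamma_m(Z,W)\le\epsilon$ for some pair. The symbol $\asymp$ denotes equality up to factors that depend only on $d$.

\begin{theorem}\label{th:weyl}
Let $d\ge2$ and $\lambda_j=(j/n)^{2/d}$. Let $L=\ln(1/\epsilon)\ge5$ and $rL\le c_dn$, where $c_d>0$ is sufficiently small. Then
$$m_V\asymp L\Big(\frac n{r+L}\Big)^{1/d},\qquad m_*\asymp L\Big(\frac n{rL}\Big)^{1/d}.$$
If in addition $\epsilon\le1/n$, then $m_{ob}\asymp(nL^d/r)^{1/(d+1)}$.
\end{theorem}
\begin{proof}
We begin with the upper bounds. For $m_*$ use Theorem \ref{th:robust} with $k=\lceil L\rceil$. For $m_V$ use the Chebyshev bound $2\exp(-2m\sqrt{\lambda_{r+1}})$ if $r\ge L$. If $r<L$, use the polynomial of the preceding proof with $0$ in place of $r$. For $m_{ob}$, apply the construction of Theorem \ref{th:oblique} to the Chebyshev residual polynomial of $[\lambda_{(m+1)r+1},1]$. It gives $\gamma_m\le2\exp(-2m(mr/n)^{1/d})$. This is at most $\epsilon$ for an $m$ of the stated order, and then $(m+1)r+1<n$ if $c_d$ is small.

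For the first two lower bounds we construct an alternating polynomial. Let $k=\lfloor L/5\rfloor$, let $N\ge2$ be an integer, and put $a=N^{-2}$. With the Chebyshev polynomial $T_N$, define
$$\phi(\lambda)=T_N\Big(\frac{1+a-2\lambda}{1-a}\Big),\qquad g(y)=\prod_{l=1}^k\Big(y+1-\frac{2l-1}k\Big),\qquad p=\frac{g\circ\phi}{g(\phi(0))}.$$
We have $1<\phi(0)\le\cosh(2\ln3)<5$, so $0<g(\phi(0))\le6^k$. On $[a,1]$ the function $\phi$ traverses $[-1,1]$ exactly $N$ times, and $|\phi'|\le3N^2$. Thus $p\in\mathcal R_{kN}$, and each gap contains a point of $[a,1]$ where $\phi$ equals one of the numbers $\eta_l=-1+2l/k$, $l=0,\dots,k$. For $|y-\eta_l|\le1/(2k)$,
$$|g(y)|\ge\frac{l!\,(k-l)!}{(2k)^k}\ge(4e)^{-k}.$$
Hence each gap contains a closed interval of length $1/(6kN^2)$ within $[a,1]$ on which $|p|\ge(24e)^{-k}>\epsilon$. The derivative of $n\lambda^{d/2}$ is at least $nN^{2-d}$ there. So the interval contains at least $\lfloor n/(6kN^d)\rfloor$ eigenvalues.

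Take $N=\lfloor(n/(6k(r+1)))^{1/d}\rfloor$. Then each interval has at least $r+1$ eigenvalues, and (\ref{eq:sandwich}) gives $m_*>kN$. Take instead $N=\lfloor(n/(6k+r+1))^{1/d}\rfloor$. Then $a\ge\lambda_{r+1}$, each interval meets $\Sigma(V)$, and Lemma \ref{le:alternate} gives $m_V>kN$. Both choices satisfy $N\ge2$ when $c_d$ is small.

Finally let $m=m_{ob}$ and $\delta=(m+1)(r+1)/n\le4mr/n$. If $\delta>2^{-d}$, then $m$ is at least a constant multiple of $n/r$. This suffices because $L\le n/r$. Otherwise Theorem \ref{th:oblique} gives $\tau_m\le\sqrt n\,\epsilon\le\sqrt\epsilon$. Taking real parts, we obtain a real $p\in\mathcal P_m$ with $|p|\le\sqrt\epsilon$ at all but $(m+1)r$ eigenvalues.

The set $\{\lambda\in[0,1]:|p|>\sqrt\epsilon\}$ consists of at most $m+1$ intervals. In the variable $\lambda^{d/2}$ the eigenvalues have spacing $1/n$, so the set has measure at most $\delta$ in that variable. By concavity of $s\mapsto s^{2/d}$, its measure in $\lambda$ is at most $\ell=\delta^{2/d}\le1/4$. The Remez inequality \cite[Section 5.1]{BorweinErdelyi} states that a real polynomial of degree at most $m$, bounded by one on a subset of $[0,1]$ of measure $1-\ell$, is bounded by $T_m((1+\ell)/(1-\ell))$ on $[0,1]$. Thus $1=p(0)\le\sqrt\epsilon\,e^{3m\sqrt\ell}$. This gives $L\le6m(4mr/n)^{1/d}$, which is the required bound.
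\end{proof}

All three counts in Theorem \ref{th:weyl} have the form $L(n/j)^{1/d}$, where $j$ is the number of eigenvalues effectively removed. The exact space gives $j=r+L$, the term $L$ being due to the superlinear convergence of CG \cite{BeckermannKuijlaars}. The optimal space turns this sum into the product $rL$ and saves a factor of order $\min\{r,L\}^{1/d}$ in steps. Oblique projections reach $j=rm$, but Theorem \ref{th:stable} limits how much of that further gain is stable.

\subsection{Diagonal matrix}
The gain is already visible at a common tolerance. The counts below are proved bounds and do not come from floating point runs. Let
$$A=\mathrm{diag}(1,2,\dots,10^6),\qquad r=999,\qquad\epsilon=10^{-12}.$$
Both $V$ and the space $Z_\circ$ of Theorem \ref{th:universal} give the effective condition number $1000$.

The set $\Sigma(V)$ contains every integer of $[10^3,10^6]$. Map $T_{436}$ to this interval. Around each interior extremum its modulus is at least $1/2$ on an interval of length at least $999000\sin(\pi/436)\sin(\pi/1308)>17$. The two end points are also extrema. Lemma \ref{le:alternate} gives
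$$\rho_{436}(V)\ge\frac1{2T_{436}(1001/999)}>10^{-12}.$$

The set $\Sigma(Z_\circ)$ consists of the $N=1000$ multiples of $1000$. The discrete Chebyshev polynomial $u_m(x)=m!\,\Delta^m\big[\binom xm\binom{x-N}m\big]$, where $\Delta$ is the forward difference, satisfies
$$\sum_{x=0}^{N-1}u_m(x)^2=\frac N{2m+1}\prod_{j=1}^m(N^2-j^2)$$
by \cite[Section 2.8]{Szego}. Its definition gives $|u_m(-1)|=\prod_{j=1}^m(N+j)$. With $p(\lambda)=u_m(\lambda/1000-1)/u_m(-1)$ we obtain
$$\rho_m(Z_\circ)^2\le\frac N{2m+1}\prod_{j=1}^m\frac{N-j}{N+j}\le\frac N{2m+1}\,e^{-m(m+1)/N}.$$
This is less than $10^{-24}$ for $m=237$. So the exact coarse grid space needs at least $437$ steps for its worst right-hand side, while $Z_\circ$ needs at most $237$ steps for every right-hand side.

\section{Conclusion}
For an SPD matrix, the coarse grid spaces that minimize the worst-case error of deflated CG are described by an equioscillating polynomial which ignores $r$ eigenvalues in each of its gaps. For distinct eigenvalues and $m<n-r$ they are never invariant. The exact coarse grid space can need $D_r(m)$ steps to match $m$ of their steps, and it never needs more. For spectra following Weyl's law in dimension $d\ge2$, the order of the gain is determined, and it persists when the angle of perturbation is at most $\epsilon$ divided by a polynomial in $n$. Three problems remain open: a rounding error analysis, a construction that avoids the additional eigenpairs, and the optimum for matrices that are far from normal.

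\end{document}
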